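# Dimension Reduction Independent of the Accuracy via Local Lagrange Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection preserves the distances among $n$ points to relative error $\epsilon$ using $O(\epsilon^{-2}\log n)$ dimensions, however few the data really need. We give a polynomial time algorithm that competes with the best embedding of the given data at every accuracy. Suppose that an $n$-point metric space has an embedding into $\mathbb R^k$, linear or not, with worst-case distortion $\epsilon$. For any $\delta\in(0,1]$, the algorithm finds an embedding with distortion $(1+\delta)\epsilon$ into $\delta^{-2}k^2(\log n)^{O(1)}$ dimensions. For Euclidean input the distortion is $\delta\epsilon$. The dimension does not depend on $\epsilon$, on the aspect ratio, or on the spectrum of the data. The proof rests on a duality theorem: a localized form of the Lagrangian dual for orthogonal embeddings bounds the distortion of all embeddings from below, and this bound can be met by gluing local projections.

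**Keywords:** Near isometric embeddings · Dimensionality reduction · Lagrange duality · Bicriteria approximation

## 1 Introduction

Many tasks in data analysis begin by representing a dataset in few dimensions with all of its distances nearly intact. Let $(X,d_X)$ be a metric space with $n\ge2$ points. We call $f:X\to\mathbb R^k$ an *$\epsilon$-embedding*, and say that it has distortion at most $\epsilon$, if

$$1-\epsilon\le\frac{\|f(x)-f(y)\|^2}{d_X(x,y)^2}\le1+\epsilon\qquad\text{for all }x\ne y.\tag{1}$$

For Euclidean data, the Johnson–Lindenstrauss (JL) lemma [2] provides an $\epsilon$-embedding with $k=O(\epsilon^{-2}\log n)$, and the worst case is now well understood [3, 4]. The bound is polynomial in $n$ when $\epsilon$ is polynomially small, and it is useless for $\epsilon\le n^{-1/2}$. A particular dataset may fit into three dimensions at that same accuracy. Can an efficient algorithm come close to the dimension that the given data need?

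Sheth, Garg and Dasgupta [1] studied this question for orthogonal projections. They derived a Lagrangian dual whose value is the residual of a weighted Principal Component Analysis (PCA), and they asked for a guarantee for their method that is independent of the data. Grant, Hegde and Indyk [5] had given guarantees for a semidefinite relaxation of the same problem. Both works compete only with the best orthogonal projection. That benchmark can be very weak: some sets embed almost perfectly in the plane, while every linear map of comparable distortion needs about $\sqrt n$ dimensions (Section 4).

Our goal is to compete with all embeddings. For each fixed $k\ge2$, the least bi-Lipschitz distortion into $\mathbb R^k$ is NP-hard to approximate within a polynomial factor [7], so it is natural to allow extra dimensions. To our knowledge, the best general guarantee so far comes from semidefinite programming [6] followed by the JL lemma. It reaches distortion $(1+\delta)\epsilon$ in $O((\delta\epsilon)^{-2}\log n)$ dimensions, whatever the optimal dimension is. Our contributions are the following.

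1. In Sections 2.1 and 2.2, we localize the dual of [1] to obtain a number $\Delta_k(X)$ for each Euclidean dataset. Every map into $\mathbb R^k$, including every nonlinear one, has distortion at least $\Delta_k(X)/(3\sqrt k)$.
2. We prove a converse (Theorem 1). For every $t\in(0,1]$, distortion $t\,\Delta_k(X)$ is attainable in $t^{-2}k(\log n)^{O(1)}$ dimensions. The construction occupies Section 3.
3. In Section 2.3, we deduce the main result (Theorem 2). If a metric has an $\epsilon$-embedding into $\mathbb R^k$, then a $(1+\delta)\epsilon$-embedding into $\delta^{-2}k^2(\log n)^{O(1)}$ dimensions can be found in polynomial time. For constant $k$ and $\delta$ and for $\epsilon\le n^{-1/2}$, the guaranteed dimension drops from linear in $n$ to polylogarithmic.

Other data-dependent guarantees are known. Snowflakes of Euclidean sets embed in a dimension governed by their doubling constant [8, 9], but those bounds are polynomial in $1/\epsilon$. Sidiropoulos and Wang [10] treat additive error with outliers in fixed dimension, and turn error $\epsilon$ into $O(\sqrt\epsilon)$. Anderson, Bakshi and Hopkins [11] give additive approximation schemes for low-dimensional embeddings. ADAGIO [12] combines one global PCA with a random projection of the residual.

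Several of our tools come from earlier work. Measuring flatness at every location and scale goes back to Jones [13], and differences of local projections appear in geometric multi-resolution analysis [14]. Starting from a slightly short map and adding the missing length in new directions is Nash's idea [15]. Indexing scales by the number of points in a ball comes from measured descent [16]. Other borrowed steps are credited where they occur.

## 2 Duality for Nonlinear Embeddings

We want to approximate the following non-convex problem.

---

**(Primal)** Minimize $\epsilon$ over all maps $f:X\to\mathbb R^k$, subject to (1).

---

Except in Theorem 2, $X$ is a subset of $\mathbb R^d$ with the Euclidean metric, and we may assume $d\le n$. We write $\log$ for $\log_2$. All implied constants are absolute.

Running times count operations on real numbers. Elementary functions, eigendecomposition, and Gaussian and exponential sampling are primitives. Semidefinite programs are solved only to a stated positive accuracy, at a cost polynomial in their length and in the logarithm of the inverse accuracy.

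### 2.1 Local Lagrangian Dual

A *window* is a pair $(z,r)$ with $z\in X$ and $r>0$. For a fixed window, define

$$w_{z,r}(x)=r+\frac{\|x-z\|^2}{r},\qquad \hat x=\frac{x-z}{w_{z,r}(x)}.$$

This normalization rescales the ball of radius $r$ about $z$ to constant size and damps the points outside it. Note that $\|\hat x\|\le1/2$.

For a probability vector $\lambda$ on $X$, put $M(\lambda)=\sum_x\lambda_x\hat x\hat x^\top$. For a positive semidefinite matrix $M$, let $\operatorname{tail}_k(M)$ be the sum of all its eigenvalues except the $k$ largest.

---

**(Local Primal)** Minimize $\max_x\hat x^\top(I-Z)\hat x$, subject to $0\preceq Z\preceq I$ and $\operatorname{Tr}Z\le k$.

**(Local Dual)** Maximize $\operatorname{tail}_k(M(\lambda))$ over probability vectors $\lambda$.

---

The second program is the dual of [1], with the vectors $\hat x$ in place of the normalized pairwise differences. We use only its form, and none of the guarantees stated there.

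The two programs have the same value. Indeed, the minimax theorem applies to the bi-affine function $\operatorname{Tr}((I-Z)M(\lambda))$, and its minimum over $Z$ is $\operatorname{tail}_k(M(\lambda))$.

Let $\Delta_k(X)$ be the supremum of this common value over all windows. Since $\|\hat x\|\le 1/2$, we always have $\Delta_k(X)\le1/4$.

The next lemma is the usual bicriteria rounding (compare [5]).

**Lemma 1.** *Let $\alpha>0$ satisfy $\alpha\ge\Delta_k(X)$, and put $\beta=2\sqrt\alpha$. For any window, one can compute a linear subspace $V_{z,r}$ of dimension at most $2k$ such that*

$$\operatorname{dist}(x,V_{z,r})\le\beta\,w_{z,r}(x)\qquad\text{for all }x\in X.$$

*Proof.* Find a feasible $Z$ of value at most $2\alpha$. Let $V$ be the span of its eigenvectors with eigenvalue above $1/2$, and let $P$ be the orthogonal projector onto $V$. Then $\dim V\le2k-1$ and $I-P\preceq2(I-Z)$. Hence $\operatorname{dist}(\hat x,V)^2\le4\alpha$ for all $x$. Take $V_{z,r}=V+\mathbb Rz$. ∎

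### 2.2 Weak Duality for Arbitrary Maps

Although the Local Dual was derived for projections, it constrains every embedding.

**Lemma 2.** *If $X$ has an $\epsilon$-embedding into $\mathbb R^k$, then $\Delta_k(X)\le3\sqrt k\,\epsilon$.*

*Proof.* Let $f$ be the embedding. Fix a window and a probability vector $\lambda$, and put $\hat f(x)=(f(x)-f(z))/w_{z,r}(x)$.

Write $a=\|x-z\|$ and $b=\|y-z\|$. By polarization and (1), the inner products $\langle x-z,y-z\rangle$ and $\langle f(x)-f(z),f(y)-f(z)\rangle$ differ by at most

$$\tfrac\epsilon2\left(a^2+b^2+\|x-y\|^2\right)\le\tfrac32\epsilon(a^2+b^2)\le\tfrac32\epsilon\,w_{z,r}(x)\,w_{z,r}(y).$$

Consider the $n\times n$ matrices

$$G_{xy}=\sqrt{\lambda_x\lambda_y}\,\langle\hat x,\hat y\rangle,\qquad G'_{xy}=\sqrt{\lambda_x\lambda_y}\,\langle\hat f(x),\hat f(y)\rangle.$$

The estimate above gives $\|G-G'\|_F\le\frac32\epsilon$ and $|\operatorname{Tr}(G-G')|\le\frac32\epsilon$.

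Let $\Pi$ be the orthogonal projector onto the range of $G'$. It has rank at most $k$. Since $G$ and $M(\lambda)$ have the same nonzero eigenvalues,

$$\operatorname{tail}_k(M(\lambda))\le\operatorname{Tr}((I-\Pi)G)=\operatorname{Tr}((I-\Pi)(G-G'))\le\tfrac32\epsilon(1+\sqrt k).\qquad∎$$

### 2.3 Approximate Solution of the Primal Problem

The following converse to Lemma 2 is proved in Section 3.

**Theorem 1.** *Let $X\subset\mathbb R^d$ have $n$ points, let $k\ge1$ and $t\in(0,1]$, and let $\alpha>0$ satisfy $\alpha\ge\Delta_k(X)$. Then $X$ has a $t\alpha$-embedding into $O(t^{-2}k\log^{35}n)$ dimensions, which can be computed in expected polynomial time.*

It leads to the following algorithm.

---

**Approximation Algorithm.** The input is a metric space $X$ and parameters $k,\epsilon,\delta$.

1. Put $\epsilon'=(1+\frac12\min\{\delta,1\})\epsilon$. Compute an $\epsilon'$-embedding $F:X\to\mathbb R^n$ by semidefinite programming [6].
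2. Apply Theorem 1 to $F(X)$ with $\alpha=12\sqrt k\,\epsilon$ and $t=\delta/(48\sqrt k)$, obtaining a map $\Psi$.
3. Output $\Psi\circ F$.

---

**Theorem 2.** *Let $X$ be an $n$-point metric space that has an $\epsilon$-embedding into $\mathbb R^k$, where $\epsilon>0$. Let $0<\delta\le\sqrt k$. Given only the distances and $k,\epsilon,\delta$, one can compute in expected polynomial time a $(1+\delta)\epsilon$-embedding of $X$ into $\mathbb R^K$, where*

$$K=O\!\left(\delta^{-2}k^2\log^{35}n\right).$$

*If $X$ is Euclidean, one can compute a $\delta\epsilon$-embedding with the same bound on $K$.*

*Proof.* For Euclidean $X$, apply Lemma 2 and Theorem 1 with $\alpha=3\sqrt k\,\epsilon$ and $t=\delta/(3\sqrt k)$.

For a general metric we may assume $(1+\delta)\epsilon<1$, since otherwise a constant map suffices. The constraints (1) are linear in the Gram matrix and are feasible with $\epsilon<\epsilon'$, so Step 1 succeeds. The map $F$ is injective because $\epsilon'<1$.

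We check that $\alpha\ge\Delta_k(F(X))$ in Step 2. If $\epsilon>1/4$, this follows from $\Delta_k\le1/4$. If $\epsilon\le1/4$, let $f$ be the promised embedding. Then $f\circ F^{-1}$ has distortion at most

$$\frac{\epsilon+\epsilon'}{1-\epsilon'}\le4\epsilon,$$

and Lemma 2 applies.

Thus $\Psi$ has distortion at most $t\alpha=\delta\epsilon/4$. The output has distortion at most $\epsilon'+(1+\epsilon')\delta\epsilon/4\le(1+\delta)\epsilon$. ∎

We record three consequences.

- The choice $\delta=\sqrt k$ gives distortion $O(\sqrt k)\,\epsilon$ in only $k(\log n)^{O(1)}$ dimensions.
- The Euclidean statement is a relative JL lemma. Once a set fits into $k$ dimensions at some accuracy, improving that accuracy by a factor $\delta$ needs at most $\delta^{-2}k^2(\log n)^{O(1)}$ dimensions, whatever the starting accuracy was.
- Let $\epsilon_k(X)$ be the optimal value of the Primal problem for Euclidean $X$. For some $K=O(k^2\log^{35}n)$,
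$$\epsilon_K(X)\le\frac{\Delta_k(X)}{3\sqrt k}\le\epsilon_k(X).$$
Up to this change of dimension, the only obstruction to a near isometric embedding is one weighted PCA, in one window, with a large residual.

## 3 Gluing Local Projections

We now prove Theorem 1, with $\beta=2\sqrt\alpha$ as in Lemma 1. That lemma says that $X$ is flat up to relative error $\beta$ in every window. We need distortion well below $\beta^2$, so the errors of first order in $\beta$ must cancel when we pass between windows.

The proof has three steps. We first select a few windows for each point. We then glue their projections with error $\beta^2(\log n)^{O(1)}$. Finally, we reduce that error with a random projection.

### 3.1 Choosing the Windows

A *chart* $p$ consists of a linear subspace $V_p$ of dimension at most $2k$, a *cutoff* $b_p:X\to[0,1]$, and a *level* $j_p\in\{1,\dots,J\}$. For a finite family of charts, define

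$$\operatorname{res}_j(x)=\min\{\operatorname{dist}(x,V_p):\ j_p\le j,\ b_p(x)=1\}.$$

This quantity is nonincreasing in $j$. The family is a *$(J,s,\gamma)$-atlas* if the following conditions hold.

- **(A1)** Exactly one chart, the *root*, has level 1, and its cutoff is identically 1. Also $\operatorname{res}_J\equiv0$.
- **(A2)** For each $x$, at most $s$ charts have $b_p(x)>0$.
- **(A3)** For each chart $p$ of level $j\ge2$ and all $x,y\in X$,
$$|b_p(x)-b_p(y)|^2\operatorname{res}_{j-1}(x)\operatorname{res}_{j-1}(y)\le\gamma\|x-y\|^2.$$

Condition (A3) lets a cutoff vary quickly only where earlier levels have already made the residual small.

The cutoffs are built from the exponential shifts of Miller, Peng, Vladu and Xu [17]. We include the short argument. Put $\Lambda=3\ln n+1$ and $q=\lceil7\ln n\rceil$.

**Lemma 3.** *For any metric $D$ on $X$, one can compute in expected polynomial time functions $u_z:X\to[0,1]$, $z\in X$, with the following properties.*

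1. *Each $u_z$ is 2-Lipschitz for $D$, and $u_z(x)>0$ implies $D(x,z)\le\Lambda$.*
2. *For each $x$, some $u_z(x)$ equals 1, and at most $q$ of the values $u_z(x)$ are positive.*

*Proof.* Draw independent exponential variables $\xi_z$ of mean 1. Call $\xi_z-D(x,z)$ the score of $z$ at $x$, and set

$$u_z(x)=\max\Big\{0,\ 1+\xi_z-D(x,z)-\max_{z'}\big(\xi_{z'}-D(x,z')\big)\Big\}.$$

These functions are 2-Lipschitz, and the top scorer at $x$ has value 1. The top score is at least $\xi_x\ge0$, so $u_z(x)>0$ implies $D(x,z)<1+\xi_z$. With probability at least $1-n^{-2}$, every $\xi_z$ is at most $3\ln n$.

Now fix $x$ and assume $n>q$. Condition on the set of the $q$ top scorers and on all the other variables. This determines the $(q+1)$-st score, and the $q$ top variables remain independent. By memorylessness, each of their scores exceeds the $(q+1)$-st by at least 1 with probability at least $1/e$. If any of them does, at most $q$ values $u_z(x)$ are positive.

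The failure probability at $x$ is therefore at most $(1-1/e)^q\le n^{-3}$. All properties hold with probability at least $1-2n^{-2}\ge1/2$, and we resample until they do. ∎

**Lemma 4.** *One can compute in expected polynomial time a $(J,s,\gamma)$-atlas with*

$$J=O(\log^2n),\qquad s=O(\log^3n),\qquad\gamma=O(\alpha\log^4n).$$

*Proof.* Put $T=\lfloor\log n\rfloor$. For $1\le h\le T$, let $r_h(x)$ be the least radius of a closed ball about $x$ that contains at least $2^h$ points of $X$. Put $r_{T+1}\equiv\operatorname{diam}X$. Each of these functions is positive and 1-Lipschitz. The open ball of radius $r_h(x)$ about $x$ contains fewer than $2^h$ points, also for $h=T+1$.

The root has subspace $V_{z,\operatorname{diam}X}$ for an arbitrary $z$. We then run phases $h=T,T-1,\dots,1$. Each phase adds $N=\lceil\log(n+1)\rceil$ levels. If $j_0$ is the last level before phase $h$, we maintain

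$$\operatorname{res}_{j_0}\le14\beta\,r_{h+1}.\tag{2}$$

This holds initially by Lemma 1. Fix a phase, and write $R=r_{h+1}$ and $\rho=r_h$.

*Clusters.* The formula

$$D(x,y)=10\Lambda\ln\Big(1+\frac{\|x-y\|}{\min\{R(x),R(y)\}}\Big)$$

defines a metric. To check the triangle inequality, assume $R(x)\le R(y)$. For any $v\in X$, the bound $R(v)\le R(x)+\|x-v\|$ gives

$$1+\frac{\|x-y\|}{R(x)}\le\Big(1+\frac{\|x-v\|}{R(x)}\Big)\Big(1+\frac{\|v-y\|}{R(v)}\Big).$$

Apply Lemma 3 to $D$, and let $B_z=\{x:u_z(x)>0\}$. Every $x\in B_z$ satisfies $\|x-z\|\le(e^{0.1}-1)R(z)\le R(z)/8$. For each nonempty $B_z$, let $c_z$ minimize $\rho$ on $B_z$. We claim that

$$\|x-c_z\|\le2\rho(x)\qquad\text{for }x\in B_z.\tag{3}$$

If $\rho(x)\ge R(z)/2$, this follows from $\|x-c_z\|\le R(z)/4$. Otherwise $\rho(c_z)\le\rho(x)<R(z)/2$. The closed balls of radius $\rho(x)$ about $x$ and of radius $\rho(c_z)$ about $c_z$ then both lie in the open ball of radius $R(z)$ about $z$. Each contains at least $2^h$ points, and the large ball contains fewer than $2^{h+1}$. So the two balls meet, which proves (3).

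*Binary search over scales.* The function $\rho$ may range over many scales within one cluster. Store the at most $n$ distinct integers $\lfloor\ln\rho(x)\rfloor$, $x\in X$, as keys in a balanced binary search tree, with depths in $\{1,\dots,N\}$. Let $E_i$ be the set of keys of depth at most $i$, with $E_0=\emptyset$.

For a key $\ell$ of depth $i$, let $I_\ell$ be the closure of the component of $\mathbb R\setminus E_{i-1}$ that contains $\ell$. Define

$$\chi_\ell(x)=\max\{0,\ 1-\operatorname{dist}(\ln\rho(x),I_\ell)\}.$$

The intervals of keys of equal depth have disjoint interiors and length at least 2. Hence at most two keys of each depth have $\chi_\ell(x)>0$.

Also define

$$u_{z,i}=\min\{1,\max\{0,\ Nu_z-i+1\}\}.$$

Thus $u_{z,i}(x)=1$ when $u_z(x)\ge i/N$, and $u_{z,i}(x)>0$ only when $u_z(x)>(i-1)/N$.

For each nonempty $B_z$ and each key $\ell$ of depth $i$, add a chart of level $j_0+i$ with subspace $V_{c_z,e^\ell}$ and cutoff $u_{z,i}\chi_\ell$.

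*Residuals.* Suppose that $i\ge1$ and $u_z(x)\ge i/N$. Then

$$\operatorname{res}_{j_0+i}(x)\le5\beta\rho(x)\,e^{|\ln\rho(x)-\ell|}\qquad\text{for every }\ell\in E_i.\tag{4}$$

It suffices to prove this for a key $\ell\in E_i$ nearest to $\ln\rho(x)$. No key of $E_i$ lies strictly between $\ell$ and $\ln\rho(x)$, so $\chi_\ell(x)=1$. The chart indexed by $(z,\ell)$ therefore has cutoff 1 at $x$. By Lemma 1 and (3), its subspace is within $\beta(e^\ell+4\rho(x)^2e^{-\ell})$ of $x$, which gives (4).

Now choose $z$ with $u_z(x)=1$, and take $i=N$ and $\ell=\lfloor\ln\rho(x)\rfloor$. We get $\operatorname{res}_{j_0+N}\le5e\beta\rho\le14\beta r_h$. This is (2) for the next phase.

*Condition (A3).* Consider a cutoff $b=u_{z,i}\chi_\ell$ and points $x,y$ with $\rho(x)\le\rho(y)$. Put

$$\mu=\big(\operatorname{res}_{j_0+i-1}(x)\operatorname{res}_{j_0+i-1}(y)\big)^{1/2}.$$

All factors take values in $[0,1]$, so $|b(x)-b(y)|\le e_1+e_2$, where

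$$e_1=|u_{z,i}(x)-u_{z,i}(y)|,\qquad e_2=\min\{u_{z,i}(x),u_{z,i}(y)\}\,|\chi_\ell(x)-\chi_\ell(y)|.$$

We have $e_1\le1$ and $e_1\le2ND(x,y)\le20N\Lambda\|x-y\|/\min\{R(x),R(y)\}$. Since $R$ is 1-Lipschitz, (2) gives

$$e_1\mu\le14\beta\,e_1\max\{R(x),R(y)\}\le14\beta(20N\Lambda+1)\|x-y\|.$$

Suppose that $e_2>0$. Then $i\ge2$, because $\chi_\ell\equiv1$ at depth 1. Both $u_z(x)$ and $u_z(y)$ exceed $(i-1)/N$, so (4) applies to both points with $i-1$ in place of $i$.

Let $\zeta=\ln\rho(y)-\ln\rho(x)$. Since $\chi_\ell(x)\ne\chi_\ell(y)$, the interval $[\ln\rho(x),\ln\rho(y)]$ comes within distance 1 of an endpoint $\ell'\in E_{i-1}$ of $I_\ell$. Hence

$$|\ln\rho(x)-\ell'|+|\ln\rho(y)-\ell'|\le\zeta+2,$$

and (4) yields

$$\mu^2\le25\beta^2\rho(x)\rho(y)e^{\zeta+2}\le(14\beta\rho(y))^2.$$

On the other hand,

$$e_2\le\min\{1,\zeta\}\le2(1-e^{-\zeta})=\frac{2(\rho(y)-\rho(x))}{\rho(y)}\le\frac{2\|x-y\|}{\rho(y)}.$$

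So $e_2\mu\le28\beta\|x-y\|$, and (A3) holds with $\sqrt\gamma=14\beta(20N\Lambda+3)$.

*The last level.* After phase 1, the residual at $x$ is at most $14\beta r_1(x)$, where $r_1(x)$ is the distance from $x$ to its nearest neighbor. Add one more level containing, for each $x$, a chart with subspace $\mathbb Rx$ and cutoff the indicator of $\{x\}$. Condition (A3) holds because $r_1(x)r_1(y)\le\|x-y\|^2$ for $x\ne y$. The residual is now zero.

We may take $J=TN+2$ and $s=2qTN+2$. The total number of charts is polynomial in $n$. ∎

### 3.2 The Glued Map

Fix an atlas. Let $L_x$ be the sum of the subspaces $V_p$ with $b_p(x)>0$. By (A1) and (A2), $x\in L_x$ and $\dim L_x\le2ks$.

The next lemma is the core of the construction. It is stated for a bilinear form that may be indefinite on $\mathbb R^d$, because Section 3.3 needs that generality.

**Lemma 5 (Gluing).** *Let $A$ be a symmetric bilinear form on $\mathbb R^d$ such that*

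$$\tfrac12\|v\|^2\le A(v,v)\le\tfrac32\|v\|^2\qquad\text{for all }x,y\in X\text{ and }v\in L_x+L_y.\tag{5}$$

*Then one can compute in polynomial time a map $\Phi:X\to\mathbb R^{8ks^3J}$ such that, for all $x,y\in X$,*

$$\Big|\,\|\Phi(x)-\Phi(y)\|^2-A(x-y,x-y)\Big|\le192\,s^2J^3\gamma\,\|x-y\|^2.$$

*Proof.* We attach to each point an increasing chain of subspaces and record the increments of its projections along that chain.

*Nested subspaces.* Give chart $p$ the *entry time*

$$a_p(x)=J+1-(J+1-j_p)\,b_p(x)\ \in[j_p,\,J+1].$$

For $1<\tau<J+1$, let $S_\tau(x)=\{p:a_p(x)<\tau\}$. These sets increase with $\tau$ and contain only charts with $b_p(x)>0$.

For a set $S=S_\tau(x)$, put $U_S=\sum_{p\in S}V_p\subseteq L_x$. The form $A$ is positive definite on $U_S$, so the $A$-orthogonal projection $P_S:\mathbb R^d\to U_S$ is well defined. Put $Q_S=I-P_S$. Fix a linear isometry $\iota_S$ from $(U_S,A)$ into Euclidean $\mathbb R^{2ks}$, depending only on $S$.

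If $S\subseteq S'$, then $Q_S=Q_{S'}+(P_{S'}-P_S)$, and the two summands have $A$-orthogonal ranges. Therefore

$$A\big((P_{S'}-P_S)x,\,(P_{S'}-P_S)y\big)=A(Q_Sx,Q_Sy)-A(Q_{S'}x,Q_{S'}y).\tag{6}$$

If $\tau>j$, then $S=S_\tau(x)$ contains every chart of level at most $j$ whose cutoff at $x$ is 1. Since $P_Sx$ is the $A$-nearest point of $U_S$ to $x$, (5) gives

$$0\le A(Q_Sx,Q_Sx)\le\tfrac32\operatorname{res}_j(x)^2.\tag{7}$$

*Weights.* We use many thresholds $\tau$, so that at every point some of them are far from all entry times. This device is familiar from dimension theory [18].

For $1\le j\le J$, split $(j,j+1)$ into $2s$ intervals of equal length, and let $\mathcal T_j$ be the set of their midpoints. For $\tau\in\mathcal T_j$, define

$$\eta_\tau(x)=\min\Big\{1,\ 4s\min_p|a_p(x)-\tau|\Big\},\qquad\theta_\tau(x)=\frac{\eta_\tau(x)}{\big(\sum_{\tau'\in\mathcal T_j}\eta_{\tau'}(x)^2\big)^{1/2}}.$$

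At most $s$ entry times at $x$ differ from $J+1$. So at least $s$ thresholds in $\mathcal T_j$ have $\eta_\tau(x)=1$, and the denominator is at least $\sqrt s$.

*The map.* Let $S_0$ be the set containing only the root. Define $\Phi=\Phi_1\oplus\dots\oplus\Phi_J$, where $\Phi_1(x)=\iota_{S_0}P_{S_0}x$ and, for $j\ge2$,

$$\Phi_j(x)=\bigoplus_{\sigma\in\mathcal T_{j-1},\ \tau\in\mathcal T_j}\theta_\sigma(x)\,\theta_\tau(x)\ \iota_{S_\tau(x)}\big(P_{S_\tau(x)}-P_{S_\sigma(x)}\big)x.$$

There are at most $4s^2J$ blocks, each of dimension $2ks$.

*Matched thresholds.* Fix $x,y\in X$, possibly equal. Call $\tau$ *matched* if $S_\tau(x)=S_\tau(y)$, and in that case write $S_\tau$ for the common set. Put $\pi_\tau=\theta_\tau(x)\theta_\tau(y)\ge0$. By Cauchy–Schwarz, $\sum_{\tau\in\mathcal T_j}\pi_\tau\le1$. Define

$$\kappa_j=\sum_{\substack{\tau\in\mathcal T_j\\ \text{matched}}}\pi_\tau,\qquad\omega_j=\max_{p:\,j_p\le j}|b_p(x)-b_p(y)|.$$

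We claim that

$$0\le1-\kappa_j\le16s^2J^2\omega_j^2.\tag{8}$$

For $\tau\in\mathcal T_j$, charts of level above $j$ affect neither $S_\tau(\cdot)$ nor $\eta_\tau$. Every other chart satisfies $|a_p(x)-a_p(y)|\le J\omega_j$. Hence $|\eta_\tau(x)-\eta_\tau(y)|\le4sJ\omega_j$. If $\tau$ is unmatched, it lies between $a_p(x)$ and $a_p(y)$ for one of these charts, and then $\eta_\tau(x)+\eta_\tau(y)\le4sJ\omega_j$.

Take orthonormal vectors $e_{\tau,S}$, and let $v_x=\sum_{\tau\in\mathcal T_j}\eta_\tau(x)\,e_{\tau,S_\tau(x)}$. Define $v_y$ likewise. The two bounds just proved give $\|v_x-v_y\|^2\le2s(4sJ\omega_j)^2$. The cosine of the angle between $v_x$ and $v_y$ is $\kappa_j$, so

$$\|v_x-v_y\|^2\ge2\|v_x\|\|v_y\|(1-\kappa_j)\ge2s(1-\kappa_j).$$

This proves (8).

*Telescoping.* Put

$$m_j=\tfrac32\operatorname{res}_j(x)\operatorname{res}_j(y),\qquad H_j=\sum_{\substack{\tau\in\mathcal T_j\\ \text{matched}}}\pi_\tau\,A(Q_{S_\tau}x,Q_{S_\tau}y).$$

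By (7) and Cauchy–Schwarz for $A$ on $L_x+L_y$, we have $|H_j|\le m_j$.

Let $j\ge2$, and expand $\langle\Phi_j(x),\Phi_j(y)\rangle$ over the pairs $(\sigma,\tau)$. By (6), the pairs in which both thresholds are matched contribute exactly

$$\kappa_jH_{j-1}-\kappa_{j-1}H_j.$$

This differs from $H_{j-1}-H_j$ by at most $(2-\kappa_{j-1}-\kappa_j)\,m_{j-1}$.

By (6) and (7), each block of $\Phi_j(x)$ has squared norm at most $\frac32\operatorname{res}_{j-1}(x)^2$ before it is weighted, and likewise for $y$. So each remaining pair contributes at most $\pi_\sigma\pi_\tau m_{j-1}$ in absolute value. The weights $\pi_\sigma\pi_\tau$ of the remaining pairs sum to at most $1-\kappa_{j-1}\kappa_j\le2-\kappa_{j-1}-\kappa_j$.

Combining these estimates with (8) and $\omega_{j-1}\le\omega_j$, we obtain

$$\big|\langle\Phi_j(x),\Phi_j(y)\rangle-(H_{j-1}-H_j)\big|\le96s^2J^2\omega_j^2\operatorname{res}_{j-1}(x)\operatorname{res}_{j-1}(y)\le96s^2J^2\gamma\|x-y\|^2.$$

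The last step is trivial if $\omega_j=0$. Otherwise it is (A3) for the chart attaining $\omega_j$. That chart has a level $i$ with $2\le i\le j$, and $\operatorname{res}_{j-1}\le\operatorname{res}_{i-1}$.

Every threshold in $\mathcal T_1$ is matched with set $S_0$, and $\kappa_1=1$ by (8). Hence

$$\langle\Phi_1(x),\Phi_1(y)\rangle+H_1=A(P_{S_0}x,P_{S_0}y)+A(Q_{S_0}x,Q_{S_0}y)=A(x,y).$$

Also $H_J=0$ by (A1). Summing over $j$ gives

$$|\langle\Phi(x),\Phi(y)\rangle-A(x,y)|\le96s^2J^3\gamma\|x-y\|^2.\tag{9}$$

For $x=y$, this says that $\|\Phi(x)\|^2=A(x,x)$ exactly. Expanding $\|\Phi(x)-\Phi(y)\|^2$ and applying (9) to the cross term finishes the proof. ∎

### 3.3 Distortion Guarantees

With $A$ equal to the standard inner product, Lemmas 4 and 5 already give distortion $O(\alpha\log^{16}n)$. To go below $\alpha$, we let a random projection carry almost all of each distance. The glued map supplies only what is missing, and its error shrinks in proportion.

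We use the following standard bound [19]. If $m\le K_0$, all singular values of a $K_0\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt{K_0}$, with probability at least $1-2e^{-u^2/2}$.

*Proof of Theorem 1.* Compute the atlas of Lemma 4. There is an absolute constant $C\ge1$ with $192s^2J^3\gamma\le C\alpha\log^{16}n$. Put $\nu=t/(C\log^{16}n)\le1$.

Let $\Gamma$ be a $K_0\times d$ matrix of independent centered Gaussians of variance $1/K_0$. There are at most $n^2$ subspaces $L_x+L_y$, each of dimension at most $4ks$. By rotation invariance and a union bound, a suitable $K_0=O(\nu^{-2}(ks+\log n))$ ensures that, with probability at least $1/2$,

$$\big|\|\Gamma v\|^2-\|v\|^2\big|\le\tfrac\nu2\|v\|^2\qquad\text{for all }x,y\in X\text{ and }v\in L_x+L_y.$$

We check this condition by computing singular values, and resample until it holds. Define

$$A(v,v')=\frac{\langle v,v'\rangle-(1-\nu)\langle\Gamma v,\Gamma v'\rangle}{\nu}.$$

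Since $A(v,v)=\|v\|^2+\frac{1-\nu}\nu\big(\|v\|^2-\|\Gamma v\|^2\big)$, this form satisfies (5). Let $\Phi$ be the map given by Lemma 5, and set

$$\Psi(x)=\big(\sqrt{1-\nu}\,\Gamma x,\ \sqrt\nu\,\Phi(x)\big).$$

For $v=x-y$, the definition of $A$ gives $(1-\nu)\|\Gamma v\|^2+\nu A(v,v)=\|v\|^2$. Therefore

$$\big|\|\Psi(x)-\Psi(y)\|^2-\|v\|^2\big|=\nu\,\big|\|\Phi(x)-\Phi(y)\|^2-A(v,v)\big|\le t\alpha\|v\|^2.$$

The dimension is $K_0+8ks^3J=O(t^{-2}k\log^{35}n)$. If it exceeds $n$, we skip the random projection and output $X$ itself. Thus every step takes expected polynomial time. ∎

## 4 Key Insights of the Algorithm

1. **The output has to be nonlinear.** The following example is in the spirit of [20, Remark 4.1]. List the unit vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$, of $\mathbb R^m$ as $v_1,v_2,\dots$. Let $X\subset\mathbb R\times\mathbb R^m$ consist of the $n=m(m+1)$ points $(iL,0)$ and $(iL,v_i)$. Replacing each $v_i$ by the number 1 is a $2L^{-2}$-embedding into the plane, and $L$ is arbitrary.

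   Under a linear $\epsilon$-embedding, the Gram matrix of the images of the vectors $(0,e_a)$ has diagonal entries at least $1-\epsilon$. Its other entries are at most $2\epsilon$ in absolute value. For $\epsilon<1/(2m)$ it is strictly diagonally dominant, so the target dimension is at least $m\ge\sqrt n-1$. Hence no algorithm restricted to linear maps can satisfy Theorem 2.

2. **Gluing costs only second order.** The squares of the weights sum to one, and the subspaces are nested. As a result, $\Phi$ reproduces $A(x,x)$ exactly. By (8), the remaining error is quadratic in the change of the cutoffs. Flatness $\beta$ therefore leads to distortion of order $\beta^2$, which is the order that Lemma 2 supplies.

3. **Two of the parameters are nearly sharp.** For $X=\{0,e_1,\dots,e_{n-1}\}$ and $k\le(n-1)/2$, the window $(0,1)$ with uniform weights on the $e_i$ gives $\Delta_k(X)\ge1/8$. The JL lemma gives distortion $O(\sqrt{(\log n)/k})$ for this set. So the factor $\sqrt k$ in Lemma 2 is tight up to $O(\sqrt{\log n})$. Also, every set has $\Delta_1\le1/4$. Taking $t=n^{-0.4}$, the lower bound of [3] shows that the exponent of $t$ in Theorem 1 cannot be improved.

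## 5 Conclusion

Applied in every window, the Lagrangian dual for orthogonal embeddings determines how well a Euclidean dataset can be embedded by arbitrary maps, up to replacing $k$ by $k^2(\log n)^{O(1)}$. This yields a polynomial time algorithm that nearly matches the optimal $k$-dimensional distortion of any finite metric, in a dimension independent of the accuracy.

The result is asymptotic. We have not optimized the exponent 35, and we make no claim about practical performance. It remains open whether $k^2$ can be replaced by $k$, and whether the dependence on $n$ can be removed from the first statement of Theorem 2.

## References

1. K. Sheth, D. Garg, A. Dasgupta. Improved linear embeddings via Lagrange duality. arXiv:1711.11527.
2. W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
3. K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. FOCS 2017.
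4. V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.
5. E. Grant, C. Hegde, P. Indyk. Nearly optimal linear embeddings into very low dimensions. GlobalSIP 2013.
6. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.
7. J. Matoušek, A. Sidiropoulos. Inapproximability for metric embeddings into $\mathbb R^d$. arXiv:0807.2472.
8. L.-A. Gottlieb, R. Krauthgamer. A nonlinear approach to dimension reduction. arXiv:0907.5477.
9. Y. Bartal, B. Recht, L. J. Schulman. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. SODA 2011.
10. A. Sidiropoulos, Y. Wang. Metric embedding with outliers. arXiv:1508.03600.
11. P. Anderson, A. Bakshi, S. B. Hopkins. Additive approximation schemes for low-dimensional embeddings. arXiv:2509.09652.
12. J. Błasiok, C. E. Tsourakakis. ADAGIO: fast data-aware near-isometric linear embeddings. ICDM 2016.
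13. P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
14. W. K. Allard, G. Chen, M. Maggioni. Multi-scale geometric methods for data sets II: geometric multi-resolution analysis. *Appl. Comput. Harmon. Anal.* 32, 2012.
15. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
16. R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor. Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.* 15, 2005.
17. G. L. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.
18. P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.
19. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
20. P. Indyk, A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms* 3, 2007.
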